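# A Short Proof of the Code Length Expansions for Histograms with Variable Widths

Claude

*Autonomous unpublished manuscript*

**Abstract.** G. Qian (2010) gave uniform almost sure approximations for the two-part and the predictive code length of a sample described by an optimally partitioned histogram. The density is Lipschitz and bounded away from zero on a compact interval, and the number and widths of the subintervals obey polynomial bounds. We give a short, self-contained proof of this theorem, correcting a misprinted constant in its statement. The only probabilistic step is an estimate for the empirical measure on an equally spaced grid. The rest is deterministic and applies at once to all partitions obeying the bounds, including those chosen from the data. When the separate and pooled samples are all partitioned within these bounds and no sample proportion tends to zero, the same estimate shows that the associated test of homogeneity has asymptotic power 1.

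**2000 Mathematics Subject Classifications:** 62G07, 62G20, 62G10

**Key Words and Phrases:** Data-dependent partition, Histogram, Minimum description length, Poissonization, Stochastic complexity, Test of homogeneity

## 1. Introduction

A real-valued sample must be quantized before it can be encoded. A histogram supplies both the quantizer and the code: its subintervals determine the first and its heights the second. The minimum description length principle selects the histogram with the shortest resulting code. To understand this choice one needs to know the *redundancy* of the code, that is, its excess over the length attainable when the density is known.

Hall and Hannan [3] and Yu and Speed [15] studied this question for subintervals of equal width, and [15] contains a uniform almost sure expansion of the code length. Unequal widths selected by dynamic programming appear in [10]. G. Qian [7] treated widths selected by maximum likelihood. The central result there is Theorem 2, which approximates the redundancies of a two-part and of a predictive code. From it are derived rates for the optimized codes and the power of a homogeneity test, whose equal-width version is studied in [8]. Recent work on Bayesian and description length histograms [12, 6] bounds Hellinger-type risks, which is a different problem. We know of no proof of the variable-width theorem other than that in [7].

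That proof takes twelve lemmas. It uses cumulant expansions, high moments of several statistics of the counts, and a separate application of Bernstein's inequality. It also treats the counts as multinomial, which is justified only for a partition fixed in advance.

Our proof takes three lemmas. Lemma 1 bounds the oscillations of the empirical measure on a regular grid, using Doob's inequality. Lemma 2 transfers the bound to irregular partitions by the Cauchy–Schwarz inequality, and so controls every random term in both code lengths. Lemma 3 computes the bias. Since the grid does not depend on the partition, no union bound over partitions is needed, and dependence on the data causes no difficulty.

Several ingredients are borrowed. The decomposition of the redundancy follows [7]. So does the use of Poissonization, credited there to [11] and [13]. Lemma 3 is the Kullback–Leibler form of a result of Freedman and Diaconis [2], and we keep their device of averaging the derivative over subintervals. Oscillations and squared increments of the empirical process are studied in [14] and [9], and uniform bounds are the standard way to handle data-dependent partitions [5]. Describing a partition by the density of its break points goes back to [1]; see [4] for optimal histogram cells.

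Section 2 defines the codes and states the results, with the main theorem as Theorem 2. Section 3 treats the test, and Section 4 contains the proofs. No result of [7] is used.

## 2. Code Lengths under Data Quantization

Let $X^n=(X_1,\dots,X_n)$ be a simple random sample from a density $f$ on $[s,t]$, and put $r=t-s$. Logarithms are natural, as in the proofs of [7].

A partition $q$ is given by points $s=q_0<\dots<q_m=t$. Its subinterval $Q_i=(q_{i-1},q_i]$ has width $r_i$ and contains $n_i$ observations. We ignore the null event that an observation equals $s$, and write $h=\max_i r_i$. The two codes are built from

$$L_1(q)=\sum_{i=1}^m (n_i+1)\log\frac{n_i+1}{(n+m)r_i},\qquad 
\tilde f(X^n;q)=\frac{(m-1)!}{(n+m-1)!}\prod_{i=1}^m\frac{n_i!}{r_i^{\,n_i}}. \tag{1}$$

Note that $L_1(q)$ is the maximum of $\sum_i(n_i+1)\log(p_i/r_i)$ over probability vectors $p$.

The partition is encoded to a fixed precision $\delta>0$. With $\bar x$ the integer nearest to $x/\delta$, its cost in [7, (14)] is

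$$L_2(q)=\log\binom{\sum_{i<m}\big|\overline{r_i-r/m}\big|+m-2}{m-2}+L_0(m). \tag{2}$$

Here $L_0(m)=O(\log m)$ is the cost of $m,s,r,\delta$ and does not involve the break points. The two-part and the predictive redundancy are

$$R(q)=-L_1(q)+L_2(q)+\sum_{j=1}^n\log f(X_j),\qquad
\tilde R(q)=-\log\tilde f(X^n;q)+L_2(q)+\sum_{j=1}^n\log f(X_j). \tag{3}$$

We use the following conditions.

(i). $0<c_1\le f\le c_2<\infty$.

(ii). $n^{\gamma_1}\le m\le n^{\gamma_2}$, where $0<\gamma_1<\gamma_2<1$.

(iii). $b_1m^{-\alpha_1}\le r_i\le b_2m^{-\alpha_2}$ for all $i$, where $b_1,b_2>0$ and $0<\alpha_2\le1\le\alpha_1<1/\gamma_2$.

(iv). $f$ is absolutely continuous and $|\dot f|\le c_3$ a.e.

These are the conditions of [7] without its further requirements $\alpha_1<\frac12+\frac1{2\gamma_2}$ and $\alpha_2>2\alpha_1-1/\gamma_2$. A partition satisfying (ii) and (iii) is called *admissible*. For large $n$ every admissible partition has $|r_i-r/m|<\delta/2$ for all $i$. The binomial coefficient in (2) is then 1, so

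$$L_2(q)=L_0(m)=O(\log m). \tag{4}$$

The geometry of the partition enters through

$$S(q)=\frac12\sum_{i=1}^m\log\frac{r}{mr_i},\qquad B(q)=\frac1{24}\sum_{i=1}^m r_i^2\int_{Q_i}\frac{\dot f^2}{f}.$$

Jensen's inequality and (iii) give

$$0\le S(q)\le\tfrac12(\alpha_1-1)m\log m+O(m). \tag{5}$$

**Theorem 1.** *Assume (i). Almost surely, as $n\to\infty$ and uniformly over all admissible partitions,*

$$\tilde R(q)-R(q)=\frac m2\log\frac nm+S(q)+O(m). \tag{6}$$

*If (iv) also holds, then in the same sense*

$$R(q)=nB(q)-\Delta(q)+o(nh^2)+O\big(m+h\sqrt{nm}\big), \tag{7}$$

*where $0\le\Delta(q)\le Am^{\alpha_1}$ for a constant $A$.*

By (5), the right side of (6) is $\frac12m\log n+\alpha'm\log m+O(m)$ for some $\alpha'=\alpha'(q)\in[-\frac12,\frac12\alpha_1-1]$. This contains Theorem 1 of [7].

We turn to the optimal partition. Call $q$ a *candidate* if its interior break points lie among the numbers $X_j\pm d$. Here $2d$ is the precision of the data and $0<d\le r/2$. (For a fixed $d>r/2$ these numbers avoid $(t-d,s+d)$, so no candidate is admissible for large $n$.)

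Let $\tilde q^m$ maximize $L_1$ among the admissible candidates with $m$ subintervals. We assume that, almost surely for large $n$, such candidates exist for every $m$ in (ii). In [7] the maximizer over all candidates is assumed to be admissible, which is a special case. Put

$$R_m=R(\tilde q^m),\qquad \tilde R_m=\tilde R(\tilde q^m),\qquad \rho=nm^{-2\alpha_2}+m\log n,\qquad C_f=\frac{b_2^2}{24}\int_s^t\frac{\dot f^2}{f}.$$

By (ii), replacing $m\log n$ with $m\log m$ does not change the order of $\rho$. When $\alpha_1=\alpha_2=1$, let $\Lambda$ be the set of probability densities $\lambda$ on $[s,t]$ with $1/b_2\le\lambda\le1/b_1$, and define

$$\Phi(\lambda)=\frac1{24}\int_s^t\frac{\dot f^2}{f\lambda^2},\qquad C_f'=\inf_{\lambda\in\Lambda}\Phi(\lambda).$$

Thus $(b_1/b_2)^2C_f\le C_f'\le C_f$.

**Theorem 2** ([7, Theorem 2]). *Under (i) to (iv), the following hold almost surely, uniformly in $m\in[n^{\gamma_1},n^{\gamma_2}]$.*

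*(a). The two-part redundancy satisfies*

$$-Am^{\alpha_1}+(\alpha_2-\alpha_1)m\log m+o(\rho)\le R_m\le(\alpha_1-1)m\log m+C_fnm^{-2\alpha_2}+o(\rho). \tag{8}$$

*If $\alpha_1=\alpha_2=1$, then*

$$R_m=C_f'nm^{-2}+o(\rho)=O(nm^{-2}+m\log n). \tag{9}$$

*(b). The predictive redundancy satisfies*

$$\begin{aligned}
&-Am^{\alpha_1}+\tfrac12m\log n+(\alpha_2-\tfrac32\alpha_1)m\log m+o(\rho)\\
&\qquad\le\tilde R_m\le\tfrac12m\log n+(2\alpha_1-\tfrac52)m\log m+C_fnm^{-2\alpha_2}+o(\rho).
\end{aligned} \tag{10}$$

*If $\alpha_1=\alpha_2=1$, then*

$$\tilde R_m=\frac m2\log\frac nm+C_f'nm^{-2}+o(\rho). \tag{11}$$

In [7] the constants are printed with $b_1,b_2$ in place of $b_1^2,b_2^2$. This is a misprint. Lemma 11 of that paper produces the squares, and they are needed for invariance under a change of units. Indeed, multiplying all lengths by $a$ changes the redundancies by only $O(\log m)$, whereas it divides $b_2\int\dot f^2/f$ by $a$. Also, [7] gives only a range for $C_f'$. The formula above identifies it and shows that it depends on neither $m$ nor the sample.

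Theorem 2 yields rates for the optimized codes, provided the range (ii) contains the order of $m$ that balances the two terms of $\rho$.

**Theorem 3.** *Assume (i) to (iv) and $\gamma_1<\beta\le\gamma_2$, where $\beta=1/(1+2\alpha_2)$. Take minima over the range (ii).*

*(a). There is a constant $M$ such that, almost surely for large $n$,*

$$-Mn^{\alpha_1\gamma_2}\le\min_mR_m\le\min_m\tilde R_m\le Mn^\beta(\log n)^{1-\beta}.$$

*(b). If $\alpha_1=\alpha_2=1$ and $f$ is not constant, then almost surely any minimizer $\hat m$ of $\tilde R_m$ satisfies*

$$\hat m\sim(6C_f'n/\log n)^{1/3},\qquad \tilde R_{\hat m}\sim\tfrac12(6C_f'n)^{1/3}(\log n)^{2/3}.$$

These statements correspond to Theorem 3, Theorem 4(b) and (d), and the upper bound in Theorem 4(a) of [7]. The restriction on $\gamma_1,\gamma_2$ and the exclusion of constant $f$ are not stated there. We do not claim the remaining parts of that Theorem 4, which concern the optimized two-part code.

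## 3. Testing Homogeneity

Let $X_1^{n_1},\dots,X_k^{n_k}$ be independent samples from densities $f_1,\dots,f_k$ on $[s,t]$, with $k$ fixed. In this section $n_l$ denotes a sample size. Let $X^n$ be the pooled sample, of size $n=\sum_l n_l$, and put $f_{\rm mix}=\sum_l(n_l/n)f_l$. The pooled and the separate description have lengths

$$C_0=\min_m\{-\log\tilde f(X^n;\tilde q^m)+L_2(\tilde q^m)\},\qquad
C_1=\min_{m_1,\dots,m_k}\Big\{-\sum_{l=1}^k\log\tilde f(X_l^{n_l};\tilde q_l^{m_l})+L_4\Big\}.$$

The cost $L_4$ of the $k$ partitions [7, (38)] consists of $k$ binomial terms as in (2) and a term $O(\log n)$. The test rejects $f_1=\dots=f_k$ when $C_1\le C_0$. Write $D(f\|g)=\int f\log(f/g)$.

**Theorem 4.** *Suppose that every $f_l$ satisfies (i) and (iv), and that the partitions in $C_0$ and $C_1$ are admissible for their respective sample sizes. Then, as $\min_l n_l\to\infty$,*

$$\frac{C_1-C_0}{n}=-\sum_{l=1}^k\frac{n_l}{n}D(f_l\|f_{\rm mix})+o(1)\quad\text{a.s.} \tag{12}$$

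*If the densities are all equal, the left side therefore tends to 0 a.s. If they are not, and $\liminf n_l/n>0$ for every $l$, it is a.s. eventually below a negative constant.*

The last two assertions are Theorem 5 of [7]. Admissibility of the pooled partition is used there too, in its equation (118).

## 4. Proofs

Write $\pi_i=\int_{Q_i}f$, and let $f_q$ be the density equal to $\pi_i/r_i$ on $Q_i$. For an interval $I$ define

$$\nu(I)=\#\{j:X_j\in I\}-n\int_If,\qquad W(I)=\sup\{|\nu(I')|:I'\subset I\text{ an interval}\}.$$

Let $\mathcal G_K$ be the partition of $(s,t]$ into $K$ cells of equal length.

**Lemma 1.** *Assume $f\le c_2$ and fix $0<\varepsilon<\frac12$. Almost surely, for all large $n$ and all integers $K\in[n^\varepsilon,n^{1-\varepsilon}]$,*

$$\max_{J\in\mathcal G_K}W(J)\le\frac{2c_2rn}{K\log n},\qquad \sum_{J\in\mathcal G_K}W(J)^2\le64c_2rn. \tag{13}$$

*Proof.* First replace the sample by a Poisson process of intensity $nf$. Put $\mu=c_2rn/K$, which bounds the expected count in each cell. On a cell $J$ with left end $x_J$, the process $x\mapsto\nu((x_J,x])$ is a martingale. Let $V_J$ be the supremum of its absolute value. The $V_J$ are independent, and $W(J)\le2V_J$.

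For $|\theta|\le1$ we have $e^\theta-1-\theta\le\theta^2$, so $Ee^{\theta\nu(J)}\le e^{\mu\theta^2}$. Doob's inequality says that the supremum of a nonnegative right-continuous submartingale is at least $z$ with probability at most its terminal mean divided by $z$. Applied to $e^{\theta\nu((x_J,x])}$ with $\theta=\pm u/(2\mu)$, it gives

$$P(V_J\ge u)\le2e^{-u^2/(4\mu)},\qquad 0\le u\le\mu.$$

Hence $Y_J=\min(V_J,\mu)^2/(8\mu)$ satisfies $P(Y_J>y)\le2e^{-2y}$ for all $y\ge0$, and $Ee^{Y_J}\le1+\int_0^\infty2e^{-y}dy=3$. A union bound and Markov's inequality now give

$$P\Big(\max_JV_J>\frac{\mu}{\log n}\Big)\le2Ke^{-\mu/(4\log^2n)},\qquad P\Big(\sum_JY_J>2K\Big)\le(3e^{-2})^K.$$

Outside these two events the truncation in $Y_J$ is inactive, so $\sum_JV_J^2\le16K\mu$ and (13) holds. Both probabilities are $O(\exp(-n^{\varepsilon/2}))$, uniformly in $K$.

Conditioned on having $n$ points, the Poisson process has the law of the sample. This condition has probability $e^{-n}n^n/n!\ge1/(e\sqrt n)$. So for the sample, (13) fails for some $K$ with probability $O(n^{3/2}\exp(-n^{\varepsilon/2}))$. The Borel–Cantelli lemma finishes the proof. ◁

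Fix $0<\varepsilon<\min(\gamma_1,1-\alpha_1\gamma_2)$. The proofs of Theorems 1 and 2 are deterministic on the event of Lemma 1.

**Lemma 2.** *On that event, uniformly over admissible partitions,*

$$\max_i\frac{W(Q_i)}{nr_i}=o(1),\qquad \sum_i\frac{W(Q_i)^2}{nr_i}=O(m^{\alpha_1}),\qquad \sum_ir_iW(Q_i)=O(h\sqrt{nm}). \tag{14}$$

*Proof.* For any grid, $W(Q_i)$ is at most the sum of $W(J)$ over the cells $J$ that meet $Q_i$.

Take $K=\lceil rm^{\alpha_1}/b_1\rceil$, so that no cell is longer than any $Q_i$. Then $Q_i$ meets at most $3Kr_i/r$ cells, and each cell meets at most two of the $Q_i$. The first bound in (13) gives $W(Q_i)\le6c_2nr_i/\log n$. The second, with the Cauchy–Schwarz inequality, gives

$$\sum_i\frac{W(Q_i)^2}{nr_i}\le\frac{6K}{rn}\sum_JW(J)^2=O(K).$$

Now take $K=m$. The subintervals meeting a given cell have total length at most $r/m+2h\le3h$. Therefore

$$\sum_ir_iW(Q_i)\le3h\sum_JW(J)\le3h\sqrt{64c_2rnm}.\qquad ◁$$

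**Lemma 3.** *Under (i) and (iv), $D(f\|f_q)=B(q)+o(h^2)$ as $h\to0$, uniformly over partitions.*

*Proof.* Let $v$ equal, on each $Q_i$, the mean of $\dot f$ over $Q_i$. Then $\|\dot f-v\|_1\to0$ uniformly as $h\to0$. Indeed, this is clear for a continuous function in place of $\dot f$, such functions are dense in $L^1$, and averaging is an $L^1$ contraction.

On $Q_i$ put $\ell(x)=v(x)(x-x_i)$, where $x_i$ is the midpoint. There $f-f_q-\ell$ has mean zero, so it vanishes somewhere, and its derivative is $\dot f-v$. Thus

$$\|f-f_q-\ell\|_1\le h\|\dot f-v\|_1=o(h).$$

Both $|f-f_q|$ and $|\ell|$ are at most $c_3h$. Integrating the expansion $f\log(f/f_q)=(f-f_q)+(f-f_q)^2/(2f_q)+O(h^3)$, we obtain

$$D(f\|f_q)=\int\frac{\ell^2}{2f_q}+o(h^2)=\frac1{24}\sum_ir_i^2\int_{Q_i}\frac{v^2}{f_q}+o(h^2).$$

Finally, $\|v^2/f_q-\dot f^2/f\|_1=O(\|\dot f-v\|_1+h)=o(1)$. ◁

*Proof of Theorem 1.* Put $a_i=n_i+1$ and $N=n+m=\sum_ia_i$. Since $nr_i\ge b_1n^{1-\alpha_1\gamma_2}\to\infty$, the first bound in (14) gives

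$$a_i=n\pi_i(1+o(1))\quad\text{uniformly in }i\text{ and }q. \tag{15}$$

In particular $\log a_i=\log(nr_i)+O(1)$. By (1),

$$\tilde f(X^n;q)=\frac{\Gamma(m)}{\Gamma(N)}\prod_i\Gamma(a_i)r_i^{1-a_i}.$$

Stirling's formula states that $\log\Gamma(x)=(x-\frac12)\log x-x+O(1)$ for $x\ge1$. As $\log N=O(m)$, it yields

$$L_1(q)-\log\tilde f(X^n;q)=\frac12\sum_i\log a_i-\sum_i\log r_i-m\log m+O(m)=\frac m2\log\frac nm+S(q)+O(m).$$

This is (6).

For (7), define

$$\Delta(q)=\sum_ia_i\log\frac{a_i}{N\pi_i},\qquad g=\log\frac f{f_q}.$$

Then $L_1(q)=\Delta(q)+\sum_j\log f_q(X_j)+\sum_i\log(\pi_i/r_i)$, and the last sum is $O(m)$ by (i). With (4) this gives

$$R(q)=\sum_jg(X_j)-\Delta(q)+O(m)=nD(f\|f_q)+\int g\,d\nu-\Delta(q)+O(m). \tag{16}$$

Lemma 3 evaluates the first term on the right. It remains to bound $\Delta(q)$ and the integral.

Jensen's inequality gives $\Delta(q)\ge0$. For the upper bound, note that $a_i-N\pi_i=\nu(Q_i)+(1-m\pi_i)$ and $\sum_i(1-m\pi_i)^2/\pi_i=\sum_i1/\pi_i-m^2$. Using $\log x\le x-1$, the second bound in (14), and $\min_iN\pi_i\to\infty$, we get

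$$\Delta(q)\le\sum_i\frac{(a_i-N\pi_i)^2}{N\pi_i}\le2\sum_i\frac{W(Q_i)^2+1}{N\pi_i}=O(m^{\alpha_1}).$$

On $Q_i$ the function $g$ vanishes at some point $\xi_i$, by the mean value theorem, and has derivative $\dot f/f$. By Fubini's theorem,

$$\int_{Q_i}g\,d\nu=\int_{\xi_i}^{q_i}\frac{\dot f(y)}{f(y)}\,\nu((y,q_i])\,dy-\int_{q_{i-1}}^{\xi_i}\frac{\dot f(y)}{f(y)}\,\nu((q_{i-1},y])\,dy.$$

The absolute value is at most $(c_3/c_1)r_iW(Q_i)$. The third bound in (14) gives $\int g\,d\nu=O(h\sqrt{nm})$, and (7) follows. ◁

*Proof of Theorem 2.* We have $nh^2=O(\rho)$ and $h\sqrt{nm}\le(nh^2+m\log n)/\sqrt{\log n}=o(\rho)$. So (7) gives, uniformly over admissible partitions,

$$R(q)=nB(q)-\Delta(q)+o(\rho),\qquad 0\le B(q)\le C_fm^{-2\alpha_2}. \tag{17}$$

This proves (8), even without its terms in $m\log m$. Adding (6) and using (5) proves (10), because $\alpha_2-\frac32\alpha_1\le-\frac12$ and $\frac12\alpha_1-1\le2\alpha_1-\frac52$.

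Now let $\alpha_1=\alpha_2=1$, which forces $b_1\le r\le b_2$. Here $\Delta(q)$ and $S(q)$ are $O(m)$. Hence $R(q)=nB(q)+o(\rho)$, and (11) will follow from (9) and (6). Only the constant in (9) remains to be identified.

For admissible $q$, the density $\lambda_q$ equal to $1/(mr_i)$ on $Q_i$ lies in $\Lambda$. Therefore $m^2B(q)=\Phi(\lambda_q)\ge C_f'$, which is the lower bound in (9). If $r=b_1$ or $r=b_2$, then $\Lambda$ contains only the uniform density and equality holds.

Suppose then that $b_1<r<b_2$. Continuous densities with values in $(1/b_2,1/b_1)$ are $L^1$-dense in $\Lambda$: mix with the uniform density, and take moving averages of the periodic extension. Since $\Phi$ is $L^1$-continuous on $\Lambda$, its infimum over these densities is $C_f'$. Fix one of them, $\lambda$, and cut $[s,t]$ into $m$ intervals of $\lambda$-mass $1/m$.

By (i) and (13) with $K=\lceil m\log n\rceil$, every cell of $\mathcal G_K$ contains an observation for large $n$. For each $x\in[s,t]$ one of $x\pm d$ lies in $[s,t]$, so $x$ is within $r/K=o(1/m)$ of one of the numbers $X_j\pm d$. Move each interior cut to such a number. The resulting candidate $q$ satisfies $mr_i\lambda(x)\to1$ uniformly in $i$ and $x\in Q_i$. It is therefore admissible for large $n$, and $m^2B(q)\to\Phi(\lambda)$, uniformly in $m$. By (4) and the optimality of $\tilde q^m$,

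$$R_m\le R(q)=\Phi(\lambda)nm^{-2}+o(\rho).$$

Letting $\Phi(\lambda)$ approach $C_f'$ proves (9). ◁

This completes the proof of the main theorem. We finish with its consequences.

*Proof of Theorem 3.* (a). The middle inequality follows from (5) and (6). The last follows from (10) at $m=\lfloor(n/\log n)^\beta\rfloor$.

For the first, let $q$ be admissible and put $\tau=b_1n^{-\alpha_1\gamma_2}\le\min_ir_i$. Refine $q$ to a partition $q'$ with all widths in $[\tau,2\tau]$. It has $m'\asymp n^{\alpha_1\gamma_2}$ subintervals, with widths between $r/(2m')$ and $2r/m'$. Theorem 1 applies to $q'$ with other constants in (ii) and (iii), both exponents in (iii) being 1. Since $\alpha_1\gamma_2\ge\beta\ge\frac13$, it gives $R(q')=O(m'+n/m'^2)=O(m')$.

As $f_q$ is also a histogram on $q'$, the maximum property of $L_1$ gives $L_1(q')\ge\sum_j\log f_q(X_j)+m'\log c_1$. Hence $\sum_jg(X_j)\ge R(q')-O(m')$, and (16) yields $R(q)\ge-O(m')$.

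(b). Here $C_f'>0$, so (11) reads $\tilde R_m=(1+o(1))\big(\frac m2\log\frac nm+C_f'nm^{-2}\big)$. Write $m=x(n/\log n)^{1/3}$. The upper bound in (a) confines the minimizing $x$ to a compact subset of $(0,\infty)$. Uniformly on such sets,

$$\tilde R_m=\big(x/3+C_f'x^{-2}+o(1)\big)n^{1/3}(\log n)^{2/3}.$$

The function $x/3+C_f'x^{-2}$ has its unique minimum at $x=(6C_f')^{1/3}$, where it equals $x/2$. ◁

*Proof of Theorem 4.* For a single sample, (15) and $|f-f_q|\le c_3h$ give $L_1(q)=n\int f\log f+o(n)$. By (5) and (6), uniformly over admissible partitions,

$$-\log\tilde f(X^n;q)=-n\int f\log f+o(n)\quad\text{a.s.} \tag{18}$$

The pooled observations are not identically distributed, but Lemma 1 still holds for them with $f=f_{\rm mix}$. In its proof, superpose independent Poisson processes of intensities $n_lf_l$ and condition on all $k$ totals. This costs a factor of at most $(e\sqrt n)^k$, and there are at most $n^k$ vectors of sample sizes with sum $n$. The failure probabilities therefore remain summable. The derivation of (18) from Lemma 1 is uniform over densities with given $c_1,c_2,c_3$, so (18) also holds for the pooled sample.

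As in (4), $L_2$ and $L_4$ are $O(\log n)$. Consequently

$$\frac{C_1-C_0}{n}=\int f_{\rm mix}\log f_{\rm mix}-\sum_l\frac{n_l}{n}\int f_l\log f_l+o(1),$$

which is (12). If, say, $f_1\ne f_2$, then Pinsker's inequality $D(f\|g)\ge\frac12\|f-g\|_1^2$ and the triangle inequality give

$$D(f_1\|f_{\rm mix})+D(f_2\|f_{\rm mix})\ge\tfrac14\|f_1-f_2\|_1^2>0.$$

This proves the last assertion. ◁

## References

[1] Bennett, W.R. (1948). Spectra of quantized signals. *Bell System Technical Journal* 27, 446-472.

[2] Freedman, D.A. and Diaconis, P. (1981). On the histogram as a density estimator: $L_2$ theory. *Z. Wahrscheinlichkeitstheor. Verw. Geb.* 57, 453-476.

[3] Hall, P. and Hannan, E.J. (1988). On stochastic complexity and nonparametric density estimation. *Biometrika* 75, 705-714.

[4] Kogure, A. (1987). Asymptotically optimal cells for a histogram. *Ann. Statist.* 15, 1023-1030.

[5] Lugosi, G. and Nobel, A. (1996). Consistency of data-driven histogram methods for density estimation and classification. *Ann. Statist.* 24, 687-706.

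[6] Nembé, J. Minimum description length estimation for stochastic processes: resolvability on path space. Preprint, arXiv:2612.45173.

[7] Qian, G. (2010). Stochastic complexity, histograms and hypothesis testing of homogeneity. *European Journal of Pure and Applied Mathematics* 3, 51-80.

[8] Qian, G., Gabor, G. and Gupta, R.P. (1996). Test for homogeneity of several populations by stochastic complexity. *Journal of Statistical Planning and Inference* 53, 133-151.

[9] Qian, J. (1998). The $p$-variation of partial sum processes and the empirical process. *Ann. Probab.* 26, 1370-1383.

[10] Rissanen, J., Speed, T.P. and Yu, B. (1992). Density estimation by stochastic complexity. *IEEE Trans. Information Theory* 38, 315-323.

[11] Rosenblatt, M. (1975). A quadratic measure of deviation of two-dimensional density estimates and a test of independence. *Ann. Statist.* 3, 1-14.

[12] Simensen, O.H., Christensen, D. and Hjort, N.L. (2025). Random irregular histograms. Preprint, arXiv:2505.22034.

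[13] Stone, C.J. (1985). An asymptotically optimal histogram selection rule. *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer, Volume II*, 513-520. Wadsworth.

[14] Stute, W. (1982). The oscillation behavior of empirical processes. *Ann. Probab.* 10, 86-107.

[15] Yu, B. and Speed, T.P. (1992). Data compression and histograms. *Probability Theory and Related Fields* 92, 195-229.
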